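# Asymptotic theory for the first projective direction without trimming: a threshold at three moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first projective direction is the index of the best single index approximation to a regression function. We estimate it by profile kernel ridge regression with a fixed kernel and a fixed penalty, without trimming and without assuming the single index model. Suppose that the dimension is fixed, the direction is well identified, the response has bounded conditional moments, and the regression function and the log density of the covariates have three bounded derivatives in the first coordinate. If the covariates have three moments, the estimator is asymptotically normal and a sandwich estimator of its variance is consistent. It is efficient when the conditional variance of the response is bounded away from zero. The same conclusions hold under a light tail condition that admits Gaussian covariates and polynomial regression functions. If only $q\in(2,3)$ moments are assumed, the estimator converges at the rate $n^{-(q-1)/(q+1)}$, and no estimator improves this exponent uniformly, although the information bound is finite.

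## 1. Introduction

Let $Y$ be a response and $X=(X_0,Z^T)^T\in\mathbb R^d$ a covariate vector, with $X_0$ scalar and $d\ge2$, and let $\mu(X)=E(Y|X)$. The single index model (SIM) asserts that $\mu(X)$ depends on one linear combination of the covariates. A best linear combination can be defined whether or not this is true. For $t$ in a compact convex set $\Theta\subset\mathbb R^{d-1}$ with nonempty interior, put

$$U_t=X_0+t^TZ,\qquad g_t(u)=E(Y|U_t=u),\qquad S(t)=E\{Y-g_t(U_t)\}^2 .$$

The *first projective direction* is $(1,\theta^T)^T$, where $\theta$ minimizes $S$. It is the target of the first step of projection pursuit regression [Friedman and Stuetzle (1981)].

Under the SIM, semiparametric least squares (SLS) estimation of $\theta$ is well understood; see Ichimura (1993), Härdle, Hall and Ichimura (1993) and, for penalized versions, Kuchibhotla and Patra (2020). Without the SIM, Hall (1989) proved $\sqrt n$-consistency, Ichimura and Lee (2010) derived a limit distribution, and Andresen (2014) gave finite sample expansions. These three papers confine the criterion to a fixed region of the covariate space, which in general changes the target. Wang and Yang (2009) obtained asymptotic normality for covariates supported on a ball, with a density bounded away from zero.

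The closest work is Akritas (2016), whose Theorems 3.1 and 3.2 concern $\theta$ itself with unbounded covariates and use an expanding region. However, the tail and bandwidth conditions of those theorems cannot hold together (Remark 2.1). To our knowledge it has remained open which tails permit $\sqrt n$ estimation of $\theta$.

This paper answers that question for the smooth models of Appendix A. Theorem 3.1 shows that three moments of $X$ suffice for asymptotic normality, using an estimator that has neither a trimming region nor a bandwidth. Theorem 3.2 shows that the number three cannot be lowered, and finds the minimax exponent between two and three moments. Moment conditions are known to govern rates in nonparametric regression with unbounded design [Kohler, Krzyżak and Walk (2009)], and finite information is known not to guarantee a $\sqrt n$ rate [Ritov and Bickel (1990)]. Here the $\sqrt n$ rate fails because of the tails alone: the lower bound uses a binary response and infinitely differentiable functions.

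Several tools are borrowed. The local behavior of spline smoothers goes back to Silverman (1984) and Nychka (1995), and we localize ours with the exponential weights of Combes and Thomas (1973). The form of the influence function is the one predicted by Newey (1994) for profiled criteria. The lower bound combines mixtures over cells [Robins et al. (2009)] with moment matching [Lepski, Nemirovski and Spokoiny (1999)]. Aronow and Lopatto (2026) use moment matching for a related problem, variance estimation under a rough unknown design.

Section 2 defines the estimator and Section 3 states the theorems, which are proved in Sections 4 and 5. Appendix A contains the assumptions and conventions. Appendices B and C prove two propositions from the lemmas of Appendix D, which depend on nothing later than Appendix A.

## 2. The proposed estimator

### 2.1. Trimmed SLS

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. Classical SLS minimizes the residual sum of squares of a kernel smoother over the observations with $X_i$ in a set $\mathcal A$. Under the SIM the target does not depend on $\mathcal A$. Otherwise it does, and the probability of the discarded region must vanish quickly. This conflicts with the need for a large index density on the retained region.

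**Remark 2.1.** In Akritas (2016), $\mathcal A_n=\{x:\sup_t|x_0+t^Tz|\le c_n\}$, and $\delta_n$ is the infimum of the index densities on $[-c_n,c_n]$. Condition (2.8) of that paper requires $\delta_n^{-2}h\to0$ and $\delta_n^{-2}h^{-3/2}n^{-1/2}\to0$ for the bandwidth $h$. Together these give $n^{1/10}\delta_n\to\infty$. By its Assumption A3(a) the index densities are Lipschitz, so $P(X\notin\mathcal A_n)\ge c\delta_n^2\gg n^{-1/5}$. But its Assumption A4 requires $P(X\notin\mathcal A_n)=o(n^{-1/2})$.

### 2.2. The estimator

Let $H$ be the Sobolev space of order three on $\mathbb R$, with inner product $(\phi,\psi)_H=\sum_{l=0}^3\binom3l\int\phi^{(l)}\psi^{(l)}$. Its reproducing kernel is $k(u-u')$, where $k(u)=(3+3|u|+u^2)\exp(-|u|)/16$ has four bounded continuous derivatives. With $\mathbf Y=(Y_1,\dots,Y_n)^T$ and $K_t=[k(U_{t,i}-U_{t,j})]_{i,j}$, define

$$S_n(t)=\min_{\gamma\in H}\Big[\sum_{i=1}^n\{Y_i-\gamma(U_{t,i})\}^2+\|\gamma\|_H^2\Big]=\mathbf Y^T(I+K_t)^{-1}\mathbf Y .$$

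The estimator $\hat\theta$ is any measurable minimizer of $S_n$ over $\Theta$.

The residual vector is $\alpha(t)=(I+K_t)^{-1}\mathbf Y$, and the minimizing function is $\hat g_t=\sum_i\alpha_ik(\cdot-U_{t,i})$. They satisfy

$$\sum_i\alpha_i\phi(U_{t,i})=(\hat g_t,\phi)_H\quad(\phi\in H),\qquad -\tfrac12\nabla S_n(t)=\sum_i\alpha_i\hat g_t'(U_{t,i})Z_i. \tag{2.1}$$

For variance estimation put

$$\hat Q(t)=\frac1{2n}\nabla^2S_n(t),\qquad \hat\Omega(t)=\frac1n\sum_i\alpha_i^2\,\nabla\alpha_i\nabla\alpha_i^T .$$

To describe the limits, let $f_t$ be the density of $U_t$, and let $e_t=Y-g_t(U_t)$ and $r_t(u)=E(e_tZ|U_t=u)$. Define

$$\beta_t(u)=-g_t'(u)E(Z|U_t=u)-\frac{(f_tr_t)'(u)}{f_t(u)},\qquad h_t=g_t'(U_t)Z+\beta_t(U_t),$$

$$Q(t)=E\big[\{g_t'(U_t)^2-e_tg_t''(U_t)\}ZZ^T-\beta_t(U_t)\beta_t(U_t)^T\big],\qquad \Omega(t)=E(e_t^2h_th_t^T).$$

The vector $h_t$ agrees with the function in (2.9) of Akritas (2016).

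**Proposition 2.1.** *Let A1 and A2 hold, let $t\in\Theta$, and put $R_n(t)=-\frac12\nabla S_n(t)-\sum_ie_{t,i}h_{t,i}$. Then $E|R_n(t)|\le Cn^{2/(q+1)}$ under A2(a), and $E|R_n(t)|\le Cn^{1/3}$ under A2(b). Under A2(a) with $q=3$, moreover, $E|R_n(t)|=o(n^{1/2})$ for each fixed law and each fixed $t$.*

**Proposition 2.2.** *Under A1 and A2, the functions $Q$ and $\Omega$ are bounded and Hölder continuous, and $S\in C^2(\Theta)$ with $\nabla S(t)=-2E(e_th_t)$ and $\nabla^2S=2Q$. For some $c>0$, with probability tending to one,*

$$\sup_{t\in\Theta}\big\{|n^{-1}S_n(t)-S(t)|+|\hat Q(t)-Q(t)|+|\hat\Omega(t)-\Omega(t)|\big\}\le n^{-c}. \tag{2.2}$$

*All of this is uniform over laws that satisfy A1 and A2 with the same constants.*

**Corollary 2.1.** *Let $P$ satisfy A1–A3. Let $P_1,P_2,\dots$ satisfy A1 and A2 with common constants, and suppose that their criteria converge uniformly to $S$. Then the criteria converge in $C^2(\Theta)$ and their minimizers converge to $\theta$. For large $j$, $P_j$ satisfies A3 with a constant depending only on $P$ and $\Theta$.*

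*Proof.* Proposition 2.2 and the Arzelà–Ascoli theorem give convergence in $C^2$. For large $j$, the $j$th criterion is therefore uniformly strongly convex on a fixed ball about $\theta$, and outside this ball it exceeds its minimum by a fixed amount. $\square$

## 3. The main results

Write $e,h,Q,\Omega$ for the values at $t=\theta$, and let $\Sigma=Q^{-1}\Omega Q^{-1}$.

**Theorem 3.1.** *Assume A1, A3, and either A2(a) with $q=3$ or A2(b).*

*(a) The estimator satisfies*

$$\sqrt n(\hat\theta-\theta)=Q^{-1}n^{-1/2}\sum_{i=1}^ne_ih_i+o_P(1)\ \xrightarrow{d}\ N(0,\Sigma). \tag{3.1}$$

*(b) $\hat Q(\hat\theta)^{-1}\hat\Omega(\hat\theta)\hat Q(\hat\theta)^{-1}\to\Sigma$ in probability.*

*(c) If $\operatorname{Var}(Y|X)$ is bounded away from zero, then $\hat\theta$ is regular and efficient in the model of all laws that satisfy these assumptions for some constants.*

**Remark 3.1.** The representation in Theorem 3.2 of Akritas (2016) has four correction terms. Since $E(h|U_\theta)=-\{(f_\theta r_\theta)'/f_\theta\}(U_\theta)$, they add up to a constant matrix times $n^{-1/2}\sum_ie_ir_\theta'(U_{\theta,i})$. No such term occurs in (3.1), and the usual sandwich formula applies with or without the SIM.

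For $2<q\le3$, let $\mathcal P_q$ be the class of laws satisfying A1, A2(a) and A3 with given constants.

**Theorem 3.2.** *(a) For $2<q\le3$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_q}P\big(|\hat\theta-\theta(P)|>Mn^{-(q-1)/(q+1)}\big)=0 .$$

*(b) Let $2<q<3$, and let the constant $C_0$ of Appendix A be large enough, depending on $q$, $d$ and $\Theta$. Then there is a $C<\infty$ such that*

$$\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal P_q}P\Big(|\tilde\theta-\theta(P)|\ge n^{-(q-1)/(q+1)}\exp(-C\sqrt{\log n})\Big)\ge\frac12,$$

*where the infimum is over all estimators. The bound remains true if the supremum is restricted to laws with $Y\in\{-1,1\}$ for which all partial derivatives of positive order of $\mu$ and of the log density of $X$ are bounded.*

Thus, for large $C_0$, uniform $\sqrt n$ estimation over $\mathcal P_q$ is possible exactly when $q=3$. The same estimator attains the optimal exponent for every $q\in(2,3]$.

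**Remark 3.2.** The exponent has an informal explanation. If the index density near $R$ is about $R^{-q-1}$, most unit intervals are empty beyond $R=n^{1/(q+1)}$. This region has probability about $R^{-q}$, and $Z$ may be of size $R$ on it. It can therefore contribute $R^{1-q}=n^{-(q-1)/(q+1)}$ to $\nabla S$. First order theory does not detect this, because the information bound $\Sigma$ is finite for every $q>2$ (Section 4.1).

**Remark 3.3.** The two bounds in Theorem 3.2 differ by the factor $\exp(C\sqrt{\log n})$, which we do not remove. We do not treat $q\le2$, and we do not claim that the smoothness of $\mu$ or the moments of $Y$ in A1 are minimal.

## 4. Proof of Theorem 3.1

Assume A1–A3, for now with any $q\in(2,3]$. By A3 and Proposition 2.2, $E(eh)=0$ and $Q\succeq I/C_0$. On the event (2.2) we have $S(\hat\theta)-S(\theta)\le2n^{-c}$, so $|\hat\theta-\theta|\le Cn^{-c/2}$. For large $n$, $\hat\theta$ is then an interior point and $\nabla S_n(\hat\theta)=0$. Hence

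$$\hat\theta-\theta=\bar Q^{-1}n^{-1}\Big\{\sum_ie_ih_i+R_n(\theta)\Big\},\qquad \bar Q=\int_0^1\hat Q\big(\theta+s(\hat\theta-\theta)\big)\,ds . \tag{4.1}$$

By (2.2) and Hölder continuity, $\bar Q\to Q$ in probability, uniformly over the class. Part (a) follows from Proposition 2.1 and the central limit theorem. Part (b) follows from (2.2) and the continuity of $Q(\cdot)$ and $\Omega(\cdot)$.

### 4.1. Efficiency

Suppose that $\operatorname{Var}(Y|X)$ is bounded away from zero. The following calculation is valid for every $q\in(2,3]$.

Let $\mathcal S$ be the linear space of bounded, centered functions $s(X,Y)$ for which $s_1(x)=E(s|X=x)$ and $s_2(x)=\operatorname{Cov}(s,Y|X=x)$ are smooth and constant outside a compact set.

This space is dense among centered square integrable functions. To see this, let $s$ be bounded and vanish for $x$ outside a ball. On a larger ball the conditional moments of $Y$ are bounded. So the truncation $Y^M$ of $Y$ at a high level $M$ has $\operatorname{Cov}(Y^M,Y|X)$ bounded away from zero there. Choose smooth $\tilde s_1,\tilde s_2$, supported in the larger ball and close to $s_1,s_2$ in $L^2(P)$. Then

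$$s+(\tilde s_1-s_1)+(\tilde s_2-s_2)\frac{Y^M-E(Y^M|X)}{\operatorname{Cov}(Y^M,Y|X)}$$

is close to $s$ in $L^2(P)$, and it belongs to $\mathcal S$ after centering.

For $s\in\mathcal S$, let $dP_\epsilon=(1+\epsilon s)\,dP$. The law of $X$ is multiplied by $1+\epsilon s_1$, and $\mu_\epsilon=\mu+\epsilon s_2/(1+\epsilon s_1)$. Thus A1 and A2 hold with common constants for small $\epsilon$. Each criterion is an infimum of mean squared errors, so $|S_\epsilon-S|\le C|\epsilon|S$. Corollary 2.1 therefore applies, and the path lies in the model.

Take $t=\theta$ and put $\Delta=g-g_\epsilon$. The integrals in the proof of Lemma D.1, computed under $P_\epsilon$, are affine in $\epsilon$, and the coefficients of $\epsilon$ obey the same bounds. In the notation of Appendix A this gives $|\Delta|+|\Delta'|\lesssim|\epsilon|$ and $|\beta-\beta_\epsilon|\lesssim|\epsilon|\zeta$.

Now $e=e_\epsilon-\Delta$ and $h=h_\epsilon+\Delta'Z+\beta-\beta_\epsilon$. Identity (D.1) under $P_\epsilon$, together with $E_\epsilon(e_\epsilon|U)=0$, yields

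$$E_\epsilon(eh)=E_\epsilon(e_\epsilon h_\epsilon)-E_\epsilon\{\Delta(\Delta'Z+\beta-\beta_\epsilon)\}=-\tfrac12\nabla S_\epsilon(\theta)+O(\epsilon^2).$$

The left side equals $\epsilon E(seh)$. Convergence of the criteria in $C^2$ then gives

$$\theta(P_\epsilon)-\theta=\epsilon\,Q^{-1}E(seh)+o(\epsilon).$$

Since $\mathcal S$ is dense, $Q^{-1}eh$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient [van der Vaart (1998), Lemma 25.23]. This proves (c). $\square$

## 5. Proof of Theorem 3.2

Part (a) follows from (4.1), Proposition 2.1, Markov's inequality and $E|\sum_ie_ih_i|\le Cn^{1/2}\le Cn^{2/(q+1)}$. For part (b) we may assume that $0$ is interior to $\Theta$, because replacing $X_0$ by $X_0+t_0^TZ$ translates the parameter by $t_0$.

### 5.1. A family of laws

Let $X_0$, $\xi$ and $Z^*$ be independent, with the following distributions. The density of $X_0$ is

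$$f_*(x)\propto\langle x\rangle^{-q-1}(1+\log\langle x\rangle)^{-2},\qquad \langle x\rangle=(1+|x|^2)^{1/2}.$$

The variable $\xi$ is uniform on $\{-1,1\}$. The $d-1$ coordinates of $Z^*$ are independent with density $1/(\pi\cosh z)$. Put $Z=Z^*+\xi X_0\iota$, where $\iota$ is the first coordinate vector. Let $Y\in\{-1,1\}$ have conditional mean $\mu_*(X_0)$, where $\mu_*$ is smooth, nonzero, supported in $[-1,1]$ and bounded by $1/2$. Call this law $P_*$.

The law $P_*$ satisfies A1 and A2(a). For $t\ne0$ the pair $(X_0,U_t)$ has a positive density, so $S(t)-S(0)=E\operatorname{Var}\{\mu_*(X_0)|U_t\}>0$. Also $Q(0)=E\{\mu_*'(X_0)^2ZZ^T\}$ is positive definite. Hence A3 holds with $\theta=0$.

Fix a smooth nonzero $\phi$ supported in $(0,1/2)$ with $|\phi|+|\phi'|\le1/2$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,1/2)$ and equal to one on the support of $\phi$. For a large integer $R$ and $R\le j<2R$, put

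$$\phi_j=\phi(\cdot-j),\qquad \chi_j=\chi(\cdot-j)-c_j\chi(\cdot-j-1/2),$$

with $c_j$ chosen so that $\int\chi_jf_*=0$. Then $c_j\to1$ as $j\to\infty$, so $|\chi_j|\le3/2$ for large $R$.

Given $a_j\in[1/2,3/2]$ and signs $\sigma_j,\omega_j$, modify $P_*$ in two ways:

- the density of $X_0$ becomes $f_*\{1+\sum_j(a_j-1)\chi_j\}$;
- the mean of $Y$ given $(X_0,\xi,Z^*)$ becomes $\mu_*(X_0)+\sum_j\sigma_j(\phi_j+\xi\omega_j\phi_j')(X_0)$.

The density of $X$, and its product with $\mu$, are sums of two terms, one for each value of $\xi$. Each derivative of each term is bounded by a constant times the density. So the modified laws satisfy A1, A2(a) and the derivative bounds in the theorem, with common constants.

Their total variation distance from $P_*$ is at most $P_*(X_0\ge R)\to0$. Since $|Y|=1$, their criteria converge uniformly to that of $P_*$. By Corollary 2.1 they all belong to $\mathcal P_q$ when $C_0$ and $R$ are large.

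At $t=0$ we have $g_0=\mu_*+\sum_j\sigma_j\phi_j$ and $r_0(u)=\iota u\sum_j\sigma_j\omega_j\phi_j'(u)$. Therefore

$$-\tfrac12\nabla S(0)=E(g_0'r_0)(X_0)=\Psi\iota,\qquad \Psi=\sum_ja_j\omega_jb_j,\qquad b_j=\int u\,\phi_j'(u)^2f_*(u)\,du\asymp Rf_*(R).$$

It follows that $\theta=\Psi\tilde Q^{-1}\iota$, where $\tilde Q$ is the average of $Q(\cdot)$ on the segment from $0$ to $\theta$. This matrix is bounded and, by Corollary 2.1, positive definite. Thus the first coordinate $\theta_1$ has the sign of $\Psi$, and $|\theta_1|\ge c|\Psi|$.

### 5.2. Two priors

Let $K=\lceil\sqrt{\log n}\rceil$, and let $R$ be the smallest positive integer with $nf_*(R)\le\exp(-K)$. Then $R=n^{1/(q+1)}\exp\{O(K)\}$.

For $0\le l<K$, put $x_l=1/2+l/K$ and $w_l=(-1)^l\binom{K-1}lx_l^{-2}$. A difference of order $K-1$ annihilates polynomials of degree at most $K-2$, and the differences of $1/x$ are explicit. Hence

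$$\sum_lw_lx_l^m=0\quad(2\le m\le K),\qquad \sum_lw_lx_l=\frac{(K-1)!}{K^{K-1}\prod_lx_l}\ge\exp(-CK).$$

Let $(a,\omega)$ take the value $(x_l,\operatorname{sign}w_l)$ with probability proportional to $|w_l|$. Since $\sum_l|w_l|\le2^{K+1}$,

$$E(\omega a^m)=0\quad(2\le m\le K),\qquad E(\omega a)\ge\exp(-CK). \tag{5.1}$$

Under the prior $\Pi_\pm$, the pairs $(a_j,\omega_j)$ are independent copies of $(a,\pm\omega)$, and the $\sigma_j$ are independent uniform signs.

Under $\Pi_\pm$, the mean of $\pm\Psi$ is at least $\exp(-CK)R^2f_*(R)$, and its standard deviation is at most $CR^{3/2}f_*(R)$. Chebyshev's inequality gives

$$\Pi_\pm\big\{\pm\theta_1\ge n^{-(q-1)/(q+1)}\exp(-CK)\big\}\to1. \tag{5.2}$$

### 5.3. Comparison of the mixtures

Reveal $\xi_i$ and $Z_i^*$, which can only increase the total variation distance between the two mixture laws of the sample. The probability of each interval $[j,j+1)$ does not depend on the parameters. Condition on the interval, if any, that contains each $X_{0,i}$. Different intervals are then independent under either mixture.

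For the $N$ observations in interval $j$, the likelihood ratio with respect to $P_*$ is

$$\prod_{i=1}^N\{1+(a_j-1)\chi_j(X_{0,i})\}\,\prod_{i=1}^N\{1+Y_i\sigma_j(\phi_j+\xi_i\omega_j\phi_j')(X_{0,i})\}.$$

Expand the second product and average over $\sigma_j$. Every remaining term that involves $\omega_j$ contains at least two observations in the support of $\phi_j$. For each such observation, the factor in the first product equals $a_j$. So the part that is odd in $\omega_j$ is a linear combination of $\omega_ja_j^m$, $2\le m\le N$. By (5.1), the two mixtures coincide on this interval when $N\le K$.

Their total variation distance is thus at most the probability that some interval holds more than $K$ observations. This is at most

$$R\{nf_*(R)\}^{K+1}\le R/n\to0.$$

The test based on the sign of $\tilde\theta_1$ therefore has error probabilities whose sum is at least $1-o(1)$. Together with (5.2), this proves (b). $\square$

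## Appendix A: Assumptions

Let $C_0,C_1,\ldots\ge1$ be constants, and let $\partial_0$ denote differentiation in $x_0$.

**Assumption A1.** Given $Z=z$, the variable $X_0$ has a density $p(x_0|z)$ on $\mathbb R$. The functions $p$ and $\mu$ are three times continuously differentiable in $x_0$. For a function $B(x)\ge1$, all $0\le l\le3$ and all integers $m\ge1$,

$$|\partial_0^lp|\le Bp,\qquad|\partial_0^l\mu|\le B,\qquad E(|Y|^m|X)\le C_mB(X)^m .$$

**Assumption A2.** One of the following holds.

(a) $B\equiv C_0$ and $E|X|^q\le C_0$, where $2<q\le3$.

(b) $B(x)=C_0\langle x\rangle^{C_0}$ and $E\exp(|X|/C_0)\le C_0$. Also $E(\langle X\rangle^m|U_t=u)\le C_m\langle u\rangle^m$ for all $m$, $u$ and $t\in\Theta$.

**Assumption A3.** The ball of radius $1/C_0$ about $\theta$ lies in $\Theta$, and $S(t)-S(\theta)\ge|t-\theta|^2/C_0$ on $\Theta$.

Case (a) admits multivariate $t$ covariates with more than $q$ degrees of freedom. Case (b) admits nondegenerate Gaussian covariates with polynomial $\mu$ and Gaussian errors. In both cases $X_0$ has unbounded support, while $Z$ may be discrete. For a fixed law, A3 says that the minimizer is unique and interior and has a nonsingular Hessian.

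**Conventions.** Constants $c,C>0$ may change from line to line. They depend only on $d$, $\Theta$, $q$, the $C_m$, and the order of any moment involved. We fix $t\in\Theta$ and omit it from the notation. We also fix a unit vector $v$ and put $V=v^TZ$. In scalar formulas, $h$ and $\beta$ stand for $v^Th$ and $v^T\beta$.

Under A2(a), put $w\equiv1$ and $\zeta(u)=E(\langle Z\rangle^q|U=u)^{1/q}$. Under A2(b), put $w(u)=\langle u\rangle$, $\zeta\equiv1$ and $q=3$. For quantities located at or within a bounded distance of $u$, the relation $F\lesssim G$ means $F\le Cw(u)^CG$.

Write $\phi_i=\phi(U_i)$, $\delta=\hat g-g$ and $\tau(u)=\{1+nf(u)\}^{-1/6}$. Define

$$a(\phi,\psi)=\sum_i\phi_i\psi_i+(\phi,\psi)_H,\qquad a(\phi)=a(\phi,\phi).$$

Let $a_I(\phi)$ be the same quadratic form with the sum and the integrals restricted to an interval $I$. The $L^m$ norm is $\|\cdot\|_m$, and $\|\cdot\|_{m|U}$ is its conditional version given $U_1,\dots,U_n$.

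Appendices B and C use the partition of $\mathbb R$ into *cells* $J$, and the norms $\|\cdot\|_J$, defined after Lemma D.1.

## Appendix B: Proof of Proposition 2.1

Since $\alpha_i=e_i-\delta_i$, (2.1) gives

$$v^TR_n=\sum_i(e_iV_i\delta_i'-h_i\delta_i)-\sum_iV_i\delta_i\delta_i'-\sum_i\alpha_i\beta_i. \tag{B.1}$$

**The first two sums.** For a cell $J$ and a function $\phi$, define

$$T_J(\phi)=\sum_{U_i\in J}(e_iV_i\phi_i'-h_i\phi_i)-nE\big[\{eV\phi'(U)-h\phi(U)\}1\{U\in J\}\big],$$

where $\phi$ is held fixed in the expectation. By (D.1), the first sum in (B.1) is $\sum_JT_J(\delta)$. The second is $\sum_JW_J$, with $W_J=\sum_{U_i\in J}V_i\delta_i\delta_i'$.

Regard $T_J$ as a sum of independent centered elements of the Hilbert space dual to $\|\cdot\|_J$. By (D.2) and Lemma D.1, its squared norm has expectation $\lesssim\nu_J\zeta^2\tau^3$. The Cauchy–Schwarz inequality and Corollary D.1 give

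$$E|T_J(\delta)|\lesssim\zeta\nu_J^{1/2}\tau^{3/2}.$$

Similarly, $|W_J|\lesssim\tau^4\|\delta\|_J^2\sum_{U_i\in J}|V_i|$. Since $\nu_J\lesssim\tau^{-5}$,

$$E|W_J|\lesssim\tau^4\zeta(\nu_J+\nu_J^{1/2})\lesssim\zeta\nu_J^{1/2}\tau^{3/2}.$$

Alternatively, condition on $U_1,\dots,U_n$ and apply Hölder's inequality to each summand, using $\|\delta^{(l)}(u)\|_{4|U}\lesssim1$. This gives $E|T_J(\delta)|+E|W_J|\lesssim\zeta\nu_J$.

The length of $J$ is comparable to $\tau$ in the sense of $\lesssim$, and $(nf)^{1/2}\tau\le(nf)^{1/3}$. Hence the first two sums in (B.1) have expected absolute value at most $C\Gamma_n$, where

$$\Gamma_n=\int w^C\zeta\,\min\{nf,(nf)^{1/3}\}\,du .$$

**The third sum.** Let $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z$, be a smooth partition of unity with $\chi$ supported in $[-1,1]$. Let $N_j$ count the $U_i$ in $[j-2,j+2]$. If $N_j=0$, the function $\chi_j\beta$ contributes nothing.

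Otherwise, let $\psi$ be the mollification of $\chi_j\beta$ at scale $\sigma=N_j^{-1/6}$, and let $b=\chi_j\beta-\psi$. Both are supported in $[j-2,j+2]$. Since $|\beta|+|\beta'|\lesssim\zeta(j)$ there,

$$D^2:=\sum_ib_i^2+\|\psi\|_H^2\lesssim\zeta(j)^2(N_j\sigma^2+\sigma^{-4})\lesssim\zeta(j)^2N_j^{2/3}.$$

By (2.1),

$$\sum_i\alpha_i(\chi_j\beta)(U_i)=\Big\{(\delta,\psi)_H-\sum_i\delta_ib_i\Big\}+(g,\psi)_H+\sum_ie_ib_i .$$

Each of the three terms has $\|\cdot\|_{2|U}$ norm $\lesssim D$. For the first this is Lemma D.3, and for the other two it follows from Lemma D.1. Moreover, $EN_j^{1/3}\le\min\{EN_j,(EN_j)^{1/3}\}$.

Under A2(a), $EN_j\le Cnf(j)$, and $f$ and $\zeta$ vary by bounded factors on unit intervals. Summing over $j$ gives the bound $C\Gamma_n$. Under A2(b), the exponential tail of $U$ bounds both this sum and $\Gamma_n$ by $Cn^{1/3}$.

**The size of $\Gamma_n$ under A2(a).** We have $\min(x,x^{1/3})\le x^{1/q}$ and $E\zeta(U)^q\le C$. Split the integral at $|u|=R$. Hölder's and Markov's inequalities give

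$$\Gamma_n\le Cn^{1/q}R^{1-1/q}+CnR^{1-q}\big(E[|U|^q1\{|U|>R\}]\big)^{1-1/q}.$$

The choice $R=n^{1/(q+1)}$ yields $\Gamma_n\le Cn^{2/(q+1)}$. For $q=3$ and a fixed law, the choice $R=\epsilon n^{1/4}$ yields $\limsup n^{-1/2}\Gamma_n\le C\epsilon^{2/3}$ for every $\epsilon>0$. $\square$

## Appendix C: Proof of Proposition 2.2

We first prove bounds for fixed $t$ that fail with very small probability, and then take a union bound.

**Step 1: preliminaries.** Fix $\kappa\in(1/q,1/2)$. Put $A=n^\kappa$ under A2(a), and $A=(\log n)^2$ under A2(b). In both cases $P(\langle X\rangle>A)\le Cn^{-\kappa q}$. So the event $\mathcal E=\{\max_i\langle X_i\rangle\le A\}$ has probability tending to one.

Write $F\prec G$ if, for all $\epsilon,D>0$ and all large $n$,

$$P(\{|F|>n^\epsilon G\}\cap\mathcal E)\le n^{-D},$$

uniformly in the law, $t$, $v$ and any indices.

Let $\mathcal J$ consist of the cells that meet $\{x_0+t^Tz:\langle x\rangle\le A\}$. For large $n$ there are at most $n$ of them, and $w\le C(\log n)^2$ on their union. Lemmas D.1 and D.2, Corollary D.1 and Markov's inequality give, for $l\le2$ and $J\in\mathcal J$,

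$$e_i\prec1,\quad g_i^{(l)}\prec1,\quad\delta_i^{(l)}\prec\tau_i^{5/2-l},\quad\#\{i:U_i\in J\}\prec\tau^{-5},\quad\sup_{a(\phi)\le1}\sum_{J\in\mathcal J}\|\phi\|_J^2\prec1. \tag{C.1}$$

We also need an approximation to $\beta$ in $H$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For large $M$, the function $\beta(u)\chi(\zeta(u)/M)\chi(u/M)$ and its derivative are bounded by $M^C$. Mollify it at scale $M^{-C-1}$ to obtain $\tilde\beta$; this changes it by at most $1/M$. By Lemma D.1 and Hölder's inequality, $E\{(1+e^2)(\beta-\tilde\beta)^2\}\le CM^{2-q}$. Taking $M$ to be a small power of $n$, we obtain

$$|\tilde\beta|\le|\beta|+1,\qquad\sup|\tilde\beta|+\|\tilde\beta\|_H\le n^{1/10},\qquad E\{(1+e^2)(\beta-\tilde\beta)^2\}\le n^{-c}. \tag{C.2}$$

Put $\eta=\langle Z\rangle+|\tilde\beta(U)|$. Then $E\eta^q\le C$, and $\eta\le2n^\kappa$ when $\langle X\rangle\le A$. Let $\Xi$ denote any variable whose moments of all orders are bounded by constants, and let $\mathbb P_n$ denote the sample average.

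We use Rosenthal's inequality [Pinelis (1994)]. For independent elements $F_i$ of a separable Hilbert space and $m\ge2$, it states that

$$\Big\|\sum(F_i-EF_i)\Big\|_m\le C\Big\{\Big(\sum E|F_i|^2\Big)^{1/2}+\Big(\sum E|F_i|^m\Big)^{1/m}\Big\}.$$

It implies that

$$|F|\le\eta^2\Xi\quad\Longrightarrow\quad\mathbb P_nF-EF\prec n^{-c}. \tag{C.3}$$

Indeed, $F$ has a bounded moment of some order greater than one. So replacing $F$ by $F_A=F1\{\langle X\rangle\le A\}$ changes its mean by at most $n^{-c}$. Also $EF_A^2\le Cn^{2\kappa}$ and $\|F_A\|_m\le Cn^{2\kappa}$. Hence $\|\mathbb P_nF_A-EF_A\|_m\le C(n^{\kappa-1/2}+n^{2\kappa-1+1/m})$ for every $m$, which gives (C.3).

Splitting at $|U|=n^{1/4}$ shows that $P\{f(U)\le n^{-1/2}\}\le Cn^{-1/4}$. Outside this event $\tau(U)\le n^{-1/12}$. Hölder's inequality and (C.3) now give

$$E(\eta^2\Xi\tau^{1/2})\le n^{-c},\qquad\mathbb P_n(\eta^2\tau^{1/2})\prec n^{-c}. \tag{C.4}$$

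**Step 2: the criterion.** We have $S_n/n=\mathbb P_n(Ye)-\mathbb P_n(Y\delta)$ and $E(Ye)=S$. Thus $S_n/n-S\prec n^{-c}$ by (C.1), (C.3) and (C.4).

**Step 3: the Hessian.** The map $u\mapsto k(\cdot-u)$ is continuously differentiable into $H$. So the derivative $\hat\phi=\partial_v\hat g_t$, taken with respect to $t$ in the direction $v$, belongs to $H$. Differentiating (2.1) gives $\partial_v\alpha_i=-(V_i\hat g_i'+\hat\phi_i)$ and

$$a(\hat\phi,\phi)=\sum_iV_i(\alpha_i\phi_i'-\hat g_i'\phi_i),\qquad nv^T\hat Qv=\sum_iV_i^2\{(\hat g_i')^2-\alpha_i\hat g_i''\}-a(\hat\phi). \tag{C.5}$$

By (C.1), (C.3) and (C.4), the last sum divided by $n$ differs from $E[V^2\{(g')^2-eg''\}]$ by a quantity $\prec n^{-c}$. We claim that

$$a(\hat\phi-\tilde\beta)\prec n^{1-c}. \tag{C.6}$$

For $a(\phi)\le1$, (C.5) gives

$$a(\hat\phi-\tilde\beta,\phi)=\sum_i\{e_iV_i\phi_i'-(V_ig_i'+\tilde\beta_i)\phi_i\}-\sum_iV_i\delta_i'\phi_i-\sum_iV_i\delta_i\phi_i'-(\tilde\beta,\phi)_H .$$

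We show that each term is $\prec n^{1/2-c}$, uniformly in $\phi$.

The fourth term is at most $n^{1/10}$. The second is at most $\{\sum V_i^2(\delta_i')^2\}^{1/2}$, to which (C.1) and (C.4) apply. The third is at most $(\sum V_i^2\delta_i^2\tau_i^{-2})^{1/2}\{\sum\tau_i^2(\phi_i')^2\}^{1/2}$. Its first factor is $\prec n^{1/2-c}$ by (C.1) and (C.4). Its second factor is $\prec1$ by (C.1) and (D.2).

On $\mathcal E$ the first term equals $\sum_i\ell_i(\phi)$, where $\ell_i(\phi)$ is its $i$th summand multiplied by $1\{\langle X_i\rangle\le A\}$. In the dual of the Hilbert norm $(\sum_{J\in\mathcal J}\|\phi\|_J^2)^{1/2}$, (D.2) bounds $\ell_i$ by $\eta_i\Xi_i\tau_i^{3/2}1\{\langle X_i\rangle\le A\}$. By Rosenthal's inequality and (C.4), the norm of $\sum(\ell_i-E\ell_i)$ is $\prec n^{1/2-c}+n^\kappa$. By (C.1), the same bound holds for its value at $\phi$.

For the mean, (D.1) gives

$$nE\ell_1(\phi)=nE[(\beta-\tilde\beta)\phi(U)1\{\langle X\rangle\le A\}]-nE[\{eV\phi'(U)-h\phi(U)\}1\{\langle X\rangle>A\}].$$

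The first part is $\prec n^{1/2-c}$ by the Cauchy–Schwarz inequality, (C.1), (C.2) and $nf\le C\tau^{-6}$ on each cell. In the second part, $|\phi|+|\phi'|\le C\|\phi\|_H\le C$. Hölder's inequality therefore bounds it by $Cn^{1-\kappa(q-1)}\le Cn^\kappa$. This proves (C.6).

By (C.2) and (C.3), $a(\tilde\beta)/n-E\beta^2\prec n^{-c}$. By (C.6) the same is true of $a(\hat\phi)/n$. Hence $v^T(\hat Q-Q)v\prec n^{-c}$.

**Step 4: the matrix $\hat\Omega$.** Put $\tilde h=Vg'(U)+\tilde\beta(U)$. By (C.1), (C.4) and (C.6), $\mathbb P_n(\partial_v\alpha+\tilde h)^2\prec n^{-c}$. Also $\alpha_i\prec1$ and $\alpha_i^2-e_i^2\prec\tau_i^{1/2}$. Therefore $v^T\hat\Omega v-\mathbb P_n(e^2\tilde h^2)\prec n^{-c}$. Now (C.2) and (C.3) give $v^T(\hat\Omega-\Omega)v\prec n^{-c}$.

**Step 5: uniformity.** Let $G_n=(S_n/n,\hat Q,\hat\Omega)$ and $G=(S,Q,\Omega)$. The function $G$ is bounded by Lemma D.1. Finitely many choices of $v$ determine a symmetric matrix, so $G_n(t)-G(t)\prec n^{-c}$ for each $t$.

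The event $\mathcal E\cap\{\max_i|Y_i|\le n\}$ does not depend on $t$, and its probability tends to one. On it, $G_n$ is Lipschitz with constant $n^C$, because $(I+K_t)^{-1}$ has norm at most one and $k$ has three bounded derivatives.

Let $|t-t'|\le n^{-C-1}$. With positive probability this event occurs and the pointwise bounds hold at both $t$ and $t'$. Hence $|G(t)-G(t')|\le3n^{-c}$, after decreasing $c$. As this holds for all large $n$, $G$ is Hölder continuous with uniform constants. A union bound over a grid of mesh $n^{-C-1}$ now proves (2.2).

Finally, choose for each large $n$ a sample satisfying (2.2). The resulting functions $S_n/n$ converge uniformly to $S$, and their Hessians converge uniformly to $2Q$. On the convex body $\Theta$ one has the interpolation inequality $\sup|\nabla F|\le C(\sup|F|+\sup|\nabla^2F|)$. Applied to differences, it shows that the sequence converges in $C^2(\Theta)$. So $S\in C^2(\Theta)$ and $\nabla^2S=2Q$.

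The same inequality and (2.2) give $\nabla S_n(t)/n\to\nabla S(t)$ in probability. Proposition 2.1 and the law of large numbers identify this limit as $-2E(e_th_t)$. $\square$

## Appendix D: Some lemmas

Assumptions A1 and A2 are in force throughout.

**Lemma D.1.** *The density $f$ is positive and bounded by $C$. The function $g''$ is locally absolutely continuous. For $l\le3$ and every $m$,*

$$|f'|\lesssim f,\qquad|\zeta'|\lesssim\zeta,\qquad|g^{(l)}|\lesssim1,\qquad|\beta|+|\beta'|\lesssim\zeta,$$

$$E(|e|^m|U=u)\lesssim1,\qquad E(|Z|^q+|eZ|^q+|h|^q\,|\,U=u)\lesssim\zeta^q .$$

*Also $E\{w(U)^C\zeta(U)^q\}\le C$. If $\phi$ is continuously differentiable and $|\phi|+|\phi'|$ is bounded by a multiple of a power of $w$, then*

$$E\{eZ\phi'(U)-h\phi(U)\}=0. \tag{D.1}$$

*Proof.* For $|\pi(z)|\le\langle z\rangle^q$ and $j\in\{0,1\}$, consider

$$F(u)=f(u)E\{\pi(Z)Y^j|U=u\}=\int\pi(z)\,\mu(u-t^Tz,z)^j\,p(u-t^Tz|z)\,dP_Z(z).$$

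By Fubini's theorem, $F$ has three integrable weak derivatives, obtained by differentiating under the integral. They satisfy $|F^{(l)}|\le CfE\{|\pi(Z)|B(X)^2|U=u\}$.

Taking $\pi=1$ and $j=0$ gives $|f'|\lesssim f$ and $\sup f\le\int|f'|\le C$. Gronwall's inequality gives $f>0$. The remaining derivative bounds follow from the product and quotient rules, with $\pi$ equal to $1$, a coordinate of $z$, or $\langle z\rangle^q$. The moment bounds follow by conditioning first on $X$.

Finally, $E(h|U)=-\{(fr)'/f\}(U)$. So the left side of (D.1) is $\int(fr\phi)'$, which vanishes because $fr\phi$ and its derivative are integrable. $\square$

**Cells.** Choose $L$ such that $|f'|\le Lw^Lf$. Partition $\mathbb R$ into half-open intervals $J$, proceeding outward from zero. The length of $J$ is $\lambda=\tau(u)w(u)^{-L}\le1$, where $u$ is the endpoint nearest zero. On each cell, $f,\tau,w$ and $\zeta$ vary by bounded factors, and we use the same symbols for their values at that endpoint. Thus $\tau\lesssim\lambda\le\tau$ and $\nu_J:=nP(U\in J)\asymp nf\lambda\lesssim\tau^{-5}$. Define

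$$\|\phi\|_J^2=\tau^{-6}\int_J\{\phi^2+\tau^2(\phi')^2+\tau^4(\phi'')^2\}.$$

The elementary inequality $\sup_J\psi^2\le C\{\lambda^{-1}\int_J\psi^2+\lambda\int_J(\psi')^2\}$ gives

$$\sup_J|\phi|\lesssim\tau^{5/2}\|\phi\|_J,\qquad\sup_J|\phi'|\lesssim\tau^{3/2}\|\phi\|_J. \tag{D.2}$$

**Lemma D.2.** *For each cell there is a function $\rho_J\ge1$ of $U_1,\dots,U_n$, with $\|\rho_J\|_m\lesssim1$ for every $m$, such that*

$$\sup_J|\phi^{(l)}|\le\rho_J\tau^{5/2-l}a_J(\phi)^{1/2}\qquad(\phi\in H,\ l=0,1,2).$$

*In particular, $\|\phi\|_J\le C\rho_Ja_J(\phi)^{1/2}$.*

*Proof.* The elementary inequality above shows that $\rho_J\lesssim\tau^{-3}$ is always admissible. This suffices if $nf\le1$, so suppose that $nf>1$.

Divide $J$ into five equal parts. Let $N$ be the smallest of the numbers of observations in the first, third and fifth parts. Let $\nu$ be the smallest of their expectations, so that $\nu\gtrsim\tau^{-5}$.

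Suppose that $N\ge\nu/2$. Each of the three parts then contains a point at which $\phi^2\le a_J(\phi)/N$. Apply Lagrange interpolation at these points to the quadratic Taylor polynomial of $\phi$. The $l$th derivative of the Taylor remainder is at most $\lambda^{5/2-l}a_J(\phi)^{1/2}$. Hence

$$\sup_J|\phi^{(l)}|\le C\lambda^{-l}(N^{-1/2}+\lambda^{5/2})a_J(\phi)^{1/2}\lesssim\tau^{5/2-l}a_J(\phi)^{1/2},$$

and we may take $\rho_J\lesssim1$ on this event. By Chernoff's bound, its complement has probability at most $3\exp(-\nu/8)\lesssim\tau^{3m}$. There we use $\rho_J\lesssim\tau^{-3}$. $\square$

**Lemma D.3.** *Let $I=[u-2,u+2]$. Let $\Lambda$ be a linear functional such that $|\Lambda(\phi)|\le Da_I(\phi)^{1/2}$ for all $\phi\in H$, where $u$, $\Lambda$ and $D$ may depend on $U_1,\dots,U_n$. Then $\|\Lambda(\delta)\|_{m|U}\lesssim D$ for every $m$.*

*Proof.* The functional depends only on the restriction of its argument to $I$, so $\Lambda(\delta)$ is defined. Let $G\in H$ satisfy $a(G,\phi)=\Lambda(\phi)$ for all $\phi\in H$.

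For $N\ge1$ and a small absolute constant $\epsilon>0$, put $\varrho(y)=\exp\{\epsilon N\tanh(\langle y-u\rangle/N)\}$ and $\psi=\varrho G$. The first three derivatives of $\varrho^{\pm1}$ are bounded by $C\epsilon\varrho^{\pm1}$, uniformly in $N$. The weight cancels exactly in the sum over the observations. So Leibniz's rule gives

$$a(\psi/\varrho,\varrho\psi)\ge a(\psi)-C\epsilon\|\psi\|_H^2\ge a(\psi)/2 .$$

The left side equals $\Lambda(\varrho\psi)$, which is at most $CDa(\psi)^{1/2}$. Hence $a(\psi)\le CD^2$. Letting $N\to\infty$, we obtain

$$\sum_i\exp(2\epsilon|U_i-u|)G_i^2+\sum_{l=0}^3\int\exp(2\epsilon|y-u|)G^{(l)}(y)^2\,dy\le CD^2. \tag{D.3}$$

The derivatives of $g$ grow at most polynomially. So (D.3) and a smooth cutoff of $g$ show that $\Lambda(g)=a(G,g)$. By (2.1), $\Lambda(\hat g)=\sum_iY_iG_i$. Therefore

$$\Lambda(\delta)=\sum_ie_iG_i-(g,G)_H .$$

Given $U_1,\dots,U_n$, the $e_i$ are independent and centered, and $\|e_i\|_{m|U}\lesssim\exp(\epsilon|U_i-u|)$. The Marcinkiewicz–Zygmund inequality bounds the first term in $\|\cdot\|_{m|U}$ by $C(\sum_i\|e_i\|_{m|U}^2G_i^2)^{1/2}\lesssim D$. The Cauchy–Schwarz inequality and (D.3) give $|(g,G)_H|\lesssim D$. $\square$

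**Corollary D.1.** *For $u\in J$, $l\le2$ and every $m$,*

$$\|\delta^{(l)}(u)\|_{m|U}\lesssim\min(1,\rho_J\tau^{5/2-l}),\qquad E\|\delta\|_J^m\lesssim1 .$$

*The point $u$ may be one of the $U_i$.*

*Proof.* Apply Lemma D.3 to $\Lambda(\phi)=\phi^{(l)}(u)$. Sobolev's inequality allows $D=C$, and Lemma D.2 allows $D=\rho_J\tau^{5/2-l}$. The second assertion follows by integrating over $J$ with Minkowski's inequality. $\square$
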